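# Graph Size in Feedback Stabilization of Switched Systems: The Worst-Case Exponent Is Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based linear matrix inequalities (LMIs) stabilize a switched linear system by attaching a quadratic function and a linear gain to each node of a complete labeled graph. We study how small this graph can be when it is chosen with full knowledge of the system. For every $n\ge3$ we construct a fixed system with $n$ states, $n$ inputs and at most $3n^2$ modes. After scaling by $1-\varepsilon$, a feedback with two gains contracts its Euclidean norm at rate $1-\varepsilon$, yet the smallest feasible graph has $\Theta(\varepsilon^{-n(n-1)/2})$ nodes as $\varepsilon\to0$. No $n$-dimensional system that is robustly stabilizable at this rate needs more than $(100/\varepsilon)^{n(n+1)/2}$ nodes. Over all $n$-dimensional systems that are robustly stabilizable at rate $\rho$, with any number of modes and inputs, the worst-case size is $(1-\rho^2)^{-\Theta(n^2)}$, uniformly for $200/\sqrt n\le\rho<1$. The lower bounds apply to every controller that selects a linear gain by a finite automaton reading the past modes. The first one extends to mode-dependent feedback in dimension $3n$.

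## 1 Introduction

Let $\mathcal F=\{(A_i,B_i)\}_{i\in\langle M\rangle}\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ define the system
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\tag{1}$$
where the signal $\sigma:\mathbb N\to\langle M\rangle:=\{1,\dots,M\}$ is arbitrary. A feedback is called *robust* if it does not use the current mode, and *mode-dependent* if it does.

Linear feedback is insufficient for uncertain systems. This is known from the continuous-time examples of Petersen (1985) and Blanchini and Megretski (1999). Polyhedral Lyapunov functions characterize stabilizability of (1), but lead to bilinear conditions (Blanchini et al., 2007). Della Rossa et al. (2024) obtained a convex alternative from the path-complete framework of Ahmadi et al. (2014): every complete labeled graph gives a system of LMIs, and every solution gives a stabilizing piecewise linear feedback. Alves Lima et al. (2025) proved that some graph works for every stabilizable system. Ninite et al. (2026) extended the design to other graphs and function classes.

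The cost of the method is governed by the number of nodes. Since the standard graph hierarchies grow exponentially with their order, it is natural to adapt the graph to the system, as Ninite and Jungers (2026) do for stability analysis. We ask how much the best possible choice can achieve.

The closest lower bounds that we know concern systems without input. Ahmadi and Jungers (2016) showed that the number of pieces of a Lyapunov function cannot be bounded in terms of $n$ and $M$. Angeli et al. (2016) showed that a piecewise quadratic Lyapunov function need not come from a graph with as many nodes as it has pieces. The bounds below are quantitative, and they hold for systems that have a single quadratic control Lyapunov function. We prove two results for robust feedback.

- **Fixed dimension** (Theorem 1). For each $n\ge3$ there is a system that, scaled to have stability margin $\varepsilon$, is stabilized by $u=\operatorname{sgn}(x_1x_2)\,x$ but needs $\Theta(\varepsilon^{-n(n-1)/2})$ nodes. No system has an exponent above $n(n+1)/2$ (Theorem 2).
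- **Growing dimension** (Theorem 2). For decay rates $200/\sqrt n\le\rho<1$ and unrestricted numbers of modes and inputs, the logarithm of the worst-case number of nodes is of order $n^2\log\frac1{1-\rho^2}$, with absolute constants.

The proofs bound the memory of linear controllers that depend on past modes, such as those of Lee and Khargonekar (2009). Nonlinear controllers never need memory (Alves Lima et al., 2026). In contrast, scheduling linear gains from past modes can require order $n^2\log(1/\varepsilon)$ bits.

Section 2 gives the definitions. Sections 3 and 4 prove the two theorems, Section 5 treats mode-dependent feedback, and Section 6 lists what remains open.

**Notation:** The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. The standard basis is $e_1,\dots,e_n$, and $a_+=\max\{a,0\}$. Integrals over $SO(n)$ and its homogeneous spaces use the invariant probability measure.

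## 2 Preliminaries

This section defines the two measures of size that we compare.

### 2.1 Stabilizability and graph certificates

**Definition 1 (Decay rate).** Let $\rho\in(0,1)$. The family $\mathcal F$ is *$\rho$-stabilizable* if there are $\Phi:\mathbb R^n\to\mathbb R^m$ and $C>0$ such that all solutions of (1) with $u=\Phi(x)$ satisfy $|x(k)|\le C\rho^k|x(0)|$.

A graph $(S,E)$ with $S$ finite and $E\subset S\times S\times\langle M\rangle$ is *complete* if every node has an outgoing edge with every label.

**Definition 2 (Feasible graph).** A complete graph is *feasible* for $\mathcal F$ if there are matrices $Q_s\succ0$ and gains $K_s$ such that
$$(A_i+B_iK_a)\,Q_a\,(A_i+B_iK_a)^\top\prec Q_b\qquad\forall(a,b,i)\in E.\tag{2}$$
The least number of nodes of a feasible graph is $N_{\rm lmi}(\mathcal F)$.

By a Schur complement, (2) is the LMI of Della Rossa et al. (2024, Section 3) in the variables $Q_s$ and $K_sQ_s$. Equivalently, the functions $V_s(x)=x^\top Q_s^{-1}x$ decrease strictly along the edges.

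### 2.2 Finite-state gain schedulers

**Definition 3 (Scheduler).** A *scheduler* consists of a finite set $S$, an initial state $s_0$, a map $\tau:S\times\langle M\rangle\to S$ and gains $\{K_s\}_{s\in S}$. It acts by
$$u(k)=K_{s(k)}x(k),\qquad s(k+1)=\tau(s(k),\sigma(k)),\qquad s(0)=s_0.$$
It is *bounded* if the closed-loop transition matrices $x(0)\mapsto x(k)$ are bounded uniformly in $k$ and $\sigma$. The least number of states of a bounded scheduler is $N_{\rm sch}(\mathcal F)$.

**Lemma 1.** *Suppose a complete graph $(S,E)$ carries gains $K_s$ and functions $V_s:\mathbb R^n\to\mathbb R$ with bounded sublevel sets, such that $V_b((A_i+B_iK_a)x)\le V_a(x)$ for all $x$ and all $(a,b,i)\in E$. Then $N_{\rm sch}(\mathcal F)\le|S|$. In particular, $N_{\rm sch}\le N_{\rm lmi}$.*

**Proof.** Take any $s_0$, and let $\tau(a,i)$ be any $b$ with $(a,b,i)\in E$. Then $V_{s(k)}(x(k))\le V_{s_0}(x(0))$. Taking $x(0)=e_j$ bounds the $j$th column of every transition matrix. $\square$

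Lower bounds on $N_{\rm sch}$ therefore survive any change in the class of Lyapunov functions, as long as the gains are linear.

## 3 Robust Feedback in Fixed Dimension

In this section we construct the example and determine the order of its smallest graph. Throughout, $n\ge3$ and $d=n(n-1)/2=\dim SO(n)$.

### 3.1 The system

For $j<l$, let $R_{jl}$ be the rotation by $\arccos(-3/5)$ in the coordinate plane $(j,l)$. Define
$$\mathcal T=\{(0,\;e_je_l^\top-e_le_j^\top):j\ne l\}\cup\{(\pm e_1e_2^\top,\;-e_1e_2^\top)\}.$$
Fix $\delta\in(0,1/2]$, and put $\beta=(1+4\delta^2)^{-1}$ and $\rho=1-\varepsilon$. The family $\mathcal F_\varepsilon$ has input $u\in\mathbb R^n$ and three kinds of modes:
$$\begin{aligned}
&\text{rotation modes:}&&x^+=\rho\,R_{jl}\,x,&&j<l,\\
&\text{test modes:}&&x^+=\rho\,\beta\,\big(x+\delta(Fx+Gu)\big),&&(F,G)\in\mathcal T,\\
&\text{bounding modes:}&&x^+=\rho\,(x+u_le_j)/3,&&j,l\in\langle n\rangle.
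\end{aligned}$$
There are at most $3n^2$ modes, and $\varepsilon$ enters only through the common factor $\rho$.

Let $\Phi(x)=x$ if $x_1x_2\ge0$, and $\Phi(x)=-x$ otherwise. For $u=\Phi(x)$ and $(F,G)\in\mathcal T$, the number $x^\top(Fx+Gu)$ is either $0$ or $\pm x_1x_2-|x_1x_2|\le0$. Also $|Fx+Gu|\le2|x|$ and $\beta>4/9$. Hence, under $\Phi$,
$$|x^+|=\rho|x|\ \text{ in rotation modes},\qquad|x^+|^2\le\rho^2\beta|x|^2\ \text{ in all other modes}.\tag{3}$$
Thus $\mathcal F_\varepsilon$ is $\rho$-stabilizable, with Lyapunov function $|x|^2$.

**Theorem 1.** *Let $n\ge3$, and let $\delta>0$ be sufficiently small in terms of $n$. There are $c,C,\varepsilon_0>0$, depending on $n$ and $\delta$, such that for all $\varepsilon\in(0,\varepsilon_0)$,*
$$c\,\varepsilon^{-n(n-1)/2}\le N_{\rm sch}(\mathcal F_\varepsilon)\le N_{\rm lmi}(\mathcal F_\varepsilon)\le C\,\varepsilon^{-n(n-1)/2}.$$

**Proof of the upper bound.** Let $\mathcal D$ be the finite set of diagonal matrices of trace at most $1$ whose diagonal entries are positive multiples of $(1-\beta)/n$. Every nonnegative diagonal matrix of trace at most $\beta$ is dominated by a member of $\mathcal D$.

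Let $\mathcal O$ be a net of $SO(n)$ with mesh $\varepsilon(1-\beta)/(4n)$ and $O(\varepsilon^{-d})$ elements. For each $U\in SO(n)$ and $\Lambda\in\mathcal D$, the nearest $O\in\mathcal O$ satisfies
$$\rho^2U\Lambda U^\top\prec O\Lambda O^\top.\tag{4}$$

Take the matrices $Q=O\Lambda O^\top$ as nodes. Define the gain of such a node by $Ko_j=\Phi(o_j)$, where the $o_j$ are the columns of $O$. In a rotation mode, (4) supplies a successor node. In any other mode, (3) shows that the left side of (2) has trace at most $\rho^2\beta$. It is therefore dominated by some $\rho^2U\Lambda'U^\top$ with $\Lambda'\in\mathcal D$, and (4) applies again. $\square$

For the lower bound we follow the flag of subspaces spanned by the leading columns of the transition matrix. The test modes force a scheduler to retain information about all $d$ directions of this flag. The rotation modes then force it to store that information with precision $O(\varepsilon)$.

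### 3.2 Limits of a single gain

Let $\mathcal W$ be the set of symmetric matrices with eigenvalues $1,\dots,n$. The group $SO(n)$ acts transitively on $\mathcal W$ by conjugation. An *arc* is a set
$$\{e^{t\Omega}We^{-t\Omega}:0\le t\le1\},\qquad W\in\mathcal W,\quad\Omega^\top=-\Omega,\quad\|\Omega\|=1.$$
Define
$$\lambda(K,W)=\max_{(F,G)\in\mathcal T}\operatorname{tr}\big(W(F+GK)\big).$$
This is nonnegative, because the pairs with $F=0$ occur with both signs.

**Lemma 2.** *For every $\kappa>0$ there is $\eta=\eta(n,\kappa)>0$ with the following property. For every arc $\Gamma$ there is $U\in SO(n)$ such that*
$$\max_{W\in\Gamma}\lambda(K,UWU^\top)\ge\eta\qquad\text{whenever }\|K\|\le\kappa.$$

**Proof.** Write $W_t=e^{t\Omega}We^{-t\Omega}$. The quantity $\max_U\min_{\|K\|\le\kappa}\max_{t\in[0,1]}\lambda(K,UW_tU^\top)$ is continuous on the compact set of pairs $(W,\Omega)$. It suffices to show that it never vanishes.

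Suppose it vanishes. Every orthonormal pair $a,b$ has the form $U^\top e_1,U^\top e_2$ with $U\in SO(n)$. Conjugating by $U$, we obtain for every such pair a matrix $K$ with
$$KW_t\ \text{symmetric},\qquad b^\top KW_ta\ge|b^\top W_ta|\qquad\forall t\in[0,1].\tag{5}$$

Let $\bar W$ be the average of $OWO^\top$ over the compact group $\overline{\{e^{t\Omega}:t\in\mathbb R\}}$. It is positive definite and commutes with $e^{t\Omega}$. By analyticity, it lies in the span of $\{W_t:t\in[0,1]\}$. Put
$$V_t=\bar W^{-1/2}W_t\bar W^{-1/2}=e^{t\Omega}V_0e^{-t\Omega},\qquad t\in[0,1].$$
These matrices have no common eigenbasis. Otherwise their diagonal entries would be continuous functions with values in the spectrum of $V_0$, so $W_t$ would be constant. Then $\Omega$ would commute with $W$, which has simple spectrum, forcing $\Omega=0$.

Since the $V_t$ are symmetric, they consequently have a minimal nonzero common invariant subspace $L$ with $\dim L\ge2$. Choose an orthonormal basis of $L'=\bar W^{-1/2}L$ that diagonalizes the restriction of the bilinear form $\int_0^1W_t\,dt$.

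This basis cannot diagonalize the restrictions of all the forms $W_t$. If it did, it would also diagonalize that of $\bar W$, and its image under $\bar W^{1/2}$ would be a common eigenbasis of the $V_t|_L$, contrary to minimality. So it contains two distinct vectors $a,b$ for which $\varphi(t)=b^\top W_ta$ has integral zero but is not identically zero.

Take $K$ from (5) for this pair. Then $K\bar W$ is symmetric, and hence so is $\tilde K=\bar W^{-1/2}K\bar W^{1/2}$. Each $\tilde KV_t$ is also symmetric, so $\tilde K$ commutes with every $V_t$. The compression of $\tilde K$ to $L$ is symmetric and commutes with every $V_t|_L$. By minimality, it is a scalar $\mu$.

It follows that $b^\top KW_ta=\mu\varphi(t)$. Integrating (5) gives $0\ge\int_0^1|\varphi|>0$, a contradiction. $\square$

### 3.3 The information held by a scheduler

For an invertible matrix $X$, let $X_j$ consist of its first $j$ columns, and let $P_j$ be the orthogonal projector onto their span. Define
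$$\psi(X)=\tfrac12\sum_{j=1}^n\log\det(X_j^\top X_j),\qquad W(X)=\sum_{j=1}^nP_j\in\mathcal W.$$
Such sums of logarithmic volumes are standard in the theory of Lyapunov exponents. For invertible $D$,
$$\psi(DX)=\psi(X)+g(D,W(X)),\qquad g(D,W):=\tfrac12\sum_{j=1}^n\log\det(O_j^\top D^\top DO_j),$$
where the columns of $O_j$ are orthonormal eigenvectors for the $j$ largest eigenvalues of $W$. Taylor expansion gives, uniformly for bounded $J$,
$$g(I+\delta J,W)=\delta\operatorname{tr}(WJ)+O(\delta^2).\tag{6}$$
Multiplying $X$ by $\rho$ lowers $\psi$ by $\varepsilon':=\frac{n(n+1)}2\log\frac1\rho=O(\varepsilon)$.

Fix a bounded scheduler for $\mathcal F_\varepsilon$. Call $(s,X)$ *reachable* if some finite word of modes leads to the state $s$ with invertible transition matrix $X$. Let $H$ be the supremum of $\psi(X)$ over reachable pairs. It is finite, and $H\ge\psi(I)=0$.

Put $\theta=\delta^2$. The *profile* of a state $s$ is the function on $\mathcal W$ given by
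$$f_s(W)=\sup_{X:\,(s,X)\text{ reachable}}\big(\theta+\psi(X)-H-\|W-W(X)\|\big)_+,$$
with $f_s=0$ if there is no such $X$. Each profile is $1$-Lipschitz with values in $[0,\theta]$, and some profile attains $\theta$.

Write $(Uf)(W)=f(U^\top WU)$. If the rotation mode with matrix $\rho R$ leads from $s$ to $s'$, then
$$f_{s'}\ge Rf_s-\varepsilon'.\tag{7}$$

**Lemma 3.** *If $\delta$ is small enough in terms of $n$, and $\varepsilon$ is small enough in terms of $n$ and $\delta$, then every profile has a zero on every arc.*

**Proof.** We first choose $\kappa$. Let $K_{lj}$ be an entry of largest modulus $b$ in a gain $K$, and suppose $b\ge2$. Without the factor $\rho$, the corresponding bounding mode has closed-loop matrix $D=(I+e_je_l^\top K)/3$. The rank-one determinant and inversion formulas give
$$|\det D|\ge3^{-n}b/2,\qquad\|D^{-1}\|\le3(1+2\sqrt n).$$
Hence $g(D,W)\ge\log b-C_n$ for all $W$. So there is $\kappa=\kappa(n)$ such that every gain with $\|K\|>\kappa$ has a bounding mode with $D$ invertible and $g(D,W)>1$ for all $W$. Let $\eta$ be given by Lemma 2 for this $\kappa$.

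The angle $\arccos(-3/5)$ is an irrational multiple of $\pi$, so products of the $R_{jl}$ are dense in $SO(n)$. By compactness, there is $T=T(n,\delta)$ such that every $U\in SO(n)$ admits a product $U'$ of length at most $T$ with
$$\|U'WU'^\top-UWU^\top\|\le\theta\qquad\forall W\in\mathcal W.$$
Assume that $(T+1)\varepsilon'\le\theta$.

Suppose $f_s>0$ on an arc $\Gamma$. Take $U$ from Lemma 2. Starting at $s$, feed the scheduler the word for $U'$, and let $K$ be the gain of the state reached.

For each $W\in\Gamma$ there is a reachable $(s,X)$ with $\psi(X)>H-\theta$ and $\|W(X)-W\|<\theta$. After the word for $U'$, the transition matrix $X'$ satisfies
$$\psi(X')>H-\theta-T\varepsilon',\qquad\|W(X')-UWU^\top\|\le2\theta.$$
One further step cannot raise $\psi$ above $H$. Thus every mode whose closed-loop matrix $\rho D$ under $K$ is invertible satisfies $g(D,W(X'))\le2\theta\le1$.

The bounding modes now give $\|K\|\le\kappa$. For small $\delta$ the test modes are then invertible, and (6), with $\log\beta=O(\delta^2)$, gives $\lambda(K,W(X'))\le C_n'\delta$. Since $\lambda(K,\cdot)$ is Lipschitz uniformly for $\|K\|\le\kappa$,
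$$\lambda(K,UWU^\top)\le C_n''\delta\qquad\forall W\in\Gamma.$$
The constant depends only on $n$, and $K$ does not depend on $W$. This contradicts Lemma 2 once $C_n''\delta<\eta$. $\square$

From now on $\delta$ is fixed. Constants may depend on $n$ and $\delta$, but not on $\varepsilon$ or the scheduler.

Choose $v>0$ such that every nonnegative $1$-Lipschitz function on $\mathcal W$ with maximum $\theta$ has integral at least $4v$. Let $\mathcal L$ be the set of $1$-Lipschitz functions $f:\mathcal W\to[0,1]$ that satisfy $\int f\ge v$ and have a zero on every arc. By the Arzelà–Ascoli theorem, $\mathcal L$ is compact in the uniform norm.

**Lemma 4.** *There is a finite-dimensional $SO(n)$-invariant space $\mathcal E\subset L^2(\mathcal W)$ of polynomial functions, with orthogonal projector $\pi$, such that for all $f\in\mathcal L$, $z\in\mathcal E$ and $r>0$,*
$$\operatorname{meas}\{U\in SO(n):\|\pi f-Uz\|_2\le r\}\le Cr^d.$$

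**Proof.** Let $\pi_q$ project onto the polynomial functions of degree at most $q$. It commutes with the group action. Write $\Omega\cdot y$ for the derivative of $e^{t\Omega}y$ at $t=0$.

Let $f\in\mathcal L$, and let $\Omega$ be skew with $\|\Omega\|=1$. If $\Omega\cdot\pi_qf=0$ for all $q$, then $f$ is invariant under $e^{t\Omega}$, because polynomials are dense. Then $f$ is a positive constant on some arc, which is excluded. The open sets $\{(f,\Omega):\Omega\cdot\pi_qf\ne0\}$ increase with $q$ and cover a compact set. Hence a single $q$ works for all pairs, and we take $\pi=\pi_q$.

Compactness and Taylor expansion give $c,r_0>0$ such that
$$\|e^\Omega y-y\|_2\ge c\|\Omega\|\qquad\text{for }y\in\pi\mathcal L,\ \|\Omega\|\le r_0.$$
Partition $SO(n)$ into finitely many Borel pieces such that any $U,U'$ in one piece satisfy $U^{-1}U'=e^\Omega$ with $\|\Omega\|\le r_0$. If both $Uy$ and $U'y$ are within $r$ of $z$, then $\|\Omega\|\le2r/c$. So $\{U:\|Uy-z\|_2\le r\}$ has measure $O(r^d)$. Replacing $U$ by $U^{-1}$ gives the claim. $\square$

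### 3.4 Counting the states

We use the following theorem of Lubotzky et al. (1986). Consider the rotations by $\arccos(-3/5)$ about the three coordinate axes of $\mathbb R^3$, together with their inverses. The sum of these six operators has norm at most $2\sqrt5$ on the mean-zero functions in $L^2(S^2)$.

**Lemma 5.** *Every continuous $\varphi:SO(n)\to\mathbb R$, with mean $\bar\varphi$, satisfies*
$$\int|\varphi-\bar\varphi|\le4d^2\sum_{j<l}\int|\varphi(R_{jl}U)-\varphi(U)|\,dU.$$

**Proof.** Every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$. The quoted bound therefore holds in every unitary representation without invariant vectors. In such a representation, summing over the three rotations gives
$$\sum\|Rh-h\|^2\ge(6-2\sqrt5)\|h\|^2\ge\|h\|^2.$$

Let $SO(n)$ act on $L^2(SO(n))$ by left translation, and put $\Delta(h)^2=\sum_{j<l}\|R_{jl}h-h\|_2^2$. Applying the last inequality to a coordinate copy of $SO(3)$, after subtracting the invariant part of $h$, shows that every coordinate-plane rotation moves $h$ by at most $2\Delta(h)$. Every $O\in SO(n)$ is a product of $d$ such rotations, so
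$$\|Oh-h\|_2^2\le4d^2\Delta(h)^2.$$

As in the usual proof of Cheeger-type inequalities, take for $h$ the indicator of $\{\varphi>t\}$, so that the squared $L^2$ norms become $L^1$ norms. Integrate over $t$ and average over $O$. $\square$

**Proof of the lower bound in Theorem 1.** Since $\mathcal E$ is a finite-dimensional space of bounded functions, there is $b>0$ with $b\|\pi f\|_2\le\frac12\int|f|$ for all continuous $f$. For $z\in\mathcal E$, define
$$J(f,z)=\int f-b\|\pi f-z\|_2,\qquad\Psi(z)=\max_{s\in S}J(f_s,z).$$
By the choice of $b$, the functional $J$ is nondecreasing in $f$, and subtracting $\varepsilon'$ from $f$ lowers it by at most $2\varepsilon'$. Also $J(Uf,Uz)=J(f,z)$. Hence (7) gives
$$\Psi(R_{jl}z)\ge\Psi(z)-2\varepsilon'\qquad\forall z\in\mathcal E.$$

The function $U\mapsto\Psi(R_{jl}Uz)-\Psi(Uz)$ has mean zero and is at least $-2\varepsilon'$. Its $L^1$ norm is therefore at most $4\varepsilon'$. With $\bar\Psi(z)=\int\Psi(Uz)\,dU$, Lemma 5 yields
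$$\int|\Psi(Uz)-\bar\Psi(z)|\,dU\le C_1\varepsilon\qquad\forall z\in\mathcal E.\tag{8}$$

The continuous function $\bar\Psi$ tends to $-\infty$ at infinity, so it has a maximizer $z_*$. Since some profile attains $\theta$, we have $\bar\Psi(z_*)\ge\Psi(0)\ge2v$.

Order $S$, and let $s(U)$ be the first state attaining the maximum in $\Psi(Uz_*)$. For $r>0$, put
$$\mathcal B=\{U:\|\pi f_{s(U)}-Uz_*\|_2>r\}.$$
Fix a finite $\frac12$-net $\Xi$ of the unit sphere of $\mathcal E$. For $U\in\mathcal B$, choose $\xi\in\Xi$ such that $U\xi$ is within $\frac12$ of the unit vector pointing from $Uz_*$ to $\pi f_{s(U)}$. Replacing $z_*$ by $z_*+r\xi$ shortens that distance by at least $r/2$. Therefore
$$\frac{br}2\operatorname{meas}(\mathcal B)\le\sum_{\xi\in\Xi}\int\big(\Psi(U(z_*+r\xi))-\Psi(Uz_*)\big)_+\,dU\le2|\Xi|C_1\varepsilon.$$
The last step uses (8) at both points, together with $\bar\Psi(z_*+r\xi)\le\bar\Psi(z_*)$.

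Take $r=16|\Xi|C_1\varepsilon/b$, so that $\operatorname{meas}(\mathcal B)\le\frac14$. For small $\varepsilon$, (8) also shows that $\Psi(Uz_*)\ge v$ outside a set of measure $\frac14$. Thus, on a set of measure at least $\frac12$,
$$\int f_{s(U)}\ge v\qquad\text{and}\qquad\|\pi f_{s(U)}-Uz_*\|_2\le r.$$
By Lemma 3, these profiles belong to $\mathcal L$. By Lemma 4, each state accounts for measure at most $Cr^d$. Hence $|S|\,Cr^d\ge\frac12$, which gives $|S|\ge c\,\varepsilon^{-d}$. $\square$

**Remark 1 (Scope).** By Lemma 1, the bound also applies to the reachability graphs of Ninite et al. (2026), when their local policies are linear and their quadratic functions are positive definite. It does not restrict controllers with nonlinear node policies or with a continuous internal state. $\triangle$

## 4 Robust Feedback in Growing Dimension

In this section the constants $c,C$ are absolute. Let $N(n,\rho)$ be the supremum of $N_{\rm lmi}(\mathcal F)$ over all $\rho$-stabilizable families on $\mathbb R^n$, with any finite numbers of modes and inputs.

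**Theorem 2.**

*(A) For all $n\ge1$ and $\rho\in(0,1)$, we have $N(n,\rho)\le\big(100/(1-\rho)\big)^{n(n+1)/2}$. If $\rho<1/\sqrt n$, then $N(n,\rho)=1$.*

*(B) There are absolute constants $c,C>0$ such that, whenever $200/\sqrt n\le\rho<1$,*
$$(1-\rho^2)^{-cn^2}\le N(n,\rho)\le(1-\rho^2)^{-Cn^2}.$$
*The lower bound holds for $N_{\rm sch}$, and for a family that admits a feedback with $|A_ix+B_i\Phi(x)|\le\rho|x|$ for all $i$ and $x$.*

We need two standard estimates. The Euclidean unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. A standard Gaussian $n\times r$ matrix with $r\le n$ has expected operator norm at most $2\sqrt n$ (Davidson & Szarek, 2001).

By Jensen's inequality, the second estimate persists when some entries are set to zero. The operator-norm ball of radius $4\sqrt n$ thus has Gaussian measure at least $\frac12$. Bounding the Gaussian density shows that, in any $D$-dimensional coordinate subspace of $\mathbb R^{n\times r}$,
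$$\operatorname{vol}\{Z:\|Z\|\le1\}\ge(4\sqrt n)^{-D}.\tag{9}$$

### 4.1 Upper bounds

The next lemma fits a linear gain to a nonlinear feedback on the columns of a matrix factor, an idea used by Alves Lima et al. (2025). The normalization is the John ellipsoid argument, which gives the factor $\sqrt n$ for systems without input (Ando & Shih, 1998).

**Lemma 6.** *Let $\mathcal F$ be $\rho$-stabilizable. After a change of coordinates, there is a convex set $\mathcal Q$ of positive semidefinite matrices of trace at most $1$, containing $I/n$, with the following property. For each positive definite $Q\in\mathcal Q$ there are a gain $K$ and matrices $Q_i'\in\mathcal Q$ such that*
$$(A_i+B_iK)Q(A_i+B_iK)^\top\preceq\rho^2Q_i'\qquad\forall i\in\langle M\rangle.$$

**Proof.** Let $\mathcal C$ be the closure of the set of points $\rho^{-k}x(k)$ on closed-loop solutions with $|x(0)|\le1$. It is compact and contains the unit ball. For each $x\in\mathcal C$ there is $u$ with $A_ix+B_iu\in\rho\,\mathcal C$ for all $i$. This property passes to the closure because the range of $u\mapsto(B_iu)_i$ is closed.

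Put $\mathcal Q=\operatorname{co}\{xx^\top:x\in\mathcal C\}$. Choose coordinates in which $I/n$ maximizes the determinant on $\mathcal Q$. First-order optimality gives $\operatorname{tr}Q\le1$ on $\mathcal Q$.

Let $Q=\sum_jc_jx_jx_j^\top\succ0$ be a convex combination, and let $u_j$ be an input associated with $x_j$. Let $X$ and $U$ have columns $\sqrt{c_j}\,x_j$ and $\sqrt{c_j}\,u_j$. For $K=UX^\top Q^{-1}$,
$$(A_i+B_iK)X=(A_iX+B_iU)\Pi,$$
where $\Pi=X^\top Q^{-1}X$ is an orthogonal projector. The claim follows because $(A_iX+B_iU)(A_iX+B_iU)^\top\in\rho^2\mathcal Q$. $\square$

**Proof of the upper bounds in Theorem 2.** If $\rho<1/\sqrt n$, then $\rho^2Q_i'\prec I/n$, and the single node $I/n$ is feasible.

In general, fix $r\in\langle n\rangle$ and $t\in(0,1]$. Put $\chi=1$ if $r<n$, and $\chi=0$ if $r=n$. Keeping the $r$ largest eigenvalues of $Q\in\mathcal Q$ gives a matrix $X_Q\in\mathbb R^{n\times r}$, of Frobenius norm at most $1$, with
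$$X_QX_Q^\top\preceq Q\preceq X_QX_Q^\top+(\chi/r)I.$$
After right multiplication by an orthogonal matrix, $X_Q$ vanishes above the diagonal. Such matrices form a coordinate subspace of dimension $D=nr-r(r-1)/2\ge nr/2$.

Choose a maximal set $\mathcal N\subset\mathcal Q$ whose factors are $t/\sqrt r$-separated in operator norm. The open balls of radius $t/(2\sqrt r)$ around these factors are disjoint and lie in the Frobenius ball of radius $2$. By (9),
$$|\mathcal N|\le\big(16\sqrt{4\pi e}/t\big)^D\le(100/t)^D.$$

We have $XX^\top\preceq(1+t)YY^\top+(1+1/t)(X-Y)(X-Y)^\top$ for all $X,Y$. So every member of $\mathcal Q$ is dominated by one of the matrices
$$(1+t)Q+aI,\qquad Q\in\mathcal N,\qquad a=\big(t(1+t)+\chi\big)/r.$$
Take these as nodes. They are positive definite and lie in $(1+t+na)\mathcal Q$. By Lemma 6, they form a feasible graph whenever $\rho^2(1+t+na)<1$.

For $r=n$ and $t=1-\rho$, this condition reads $(1-t)^2(1+t)^2<1$. This proves (A), and also the upper bound in (B) when $\rho^2\ge1/5$.

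If $1/n\le\rho^2<1/5$, take $t=1$ and $r=\lfloor5\rho^2n\rfloor+1$. Then $1+t+na\le5n/r<\rho^{-2}$, and $|\mathcal N|\le100^{6\rho^2n^2}$. Since $\rho^2\le\log\frac1{1-\rho^2}$, the upper bound in (B) follows. $\square$

### 4.2 Reduction to a covering problem

Let $\theta_1,\dots,\theta_m$ be unit vectors spanning $\mathbb R^n$. A *dual frame* is a tuple $h=(h_j)$ with $\sum_j\theta_jh_j^\top=I$. For each $r$-dimensional subspace $P\subset\mathbb R^n$, fix a matrix $Y_P\in\mathbb R^{n\times r}$ whose columns are an orthonormal basis of $P$.

**Definition 4 (Served subspace).** Given $L>1$, a dual frame $h$ *serves* $P$ if
$$\Delta(h,P):=\max_{v_j\in\mathbb R^r,\ |v_j|\le1}\Big|\det\sum_jv_jh_j^\top Y_P\Big|\le L^r.$$

**Lemma 7.** *Let $L>1/\rho$ and $q>0$. Suppose that, for all unit vectors $\theta_j$ and all dual frames $h$, the $r$-dimensional subspaces served by $h$ have measure at most $q$. Then there is a family on $\mathbb R^n$ with $N_{\rm sch}\ge1/(2q)$ that admits a feedback with $|A_ix+B_i\Phi(x)|\le\rho|x|$.*

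**Proof.** We may assume $2q<1$. Choose $\omega<1$ with $\rho\omega^3L\ge1$. Choose finite sets of unit vectors $\{\theta_1,\dots,\theta_m\}\subset\mathbb R^n$ and $\Theta'\subset\mathbb R^r$ whose convex hulls contain the balls of radius $\omega$.

The relation "$h$ serves $P$" is semialgebraic, so the served sets form a class of finite VC dimension (Goldberg & Jerrum, 1995). Over such a class, empirical frequencies converge uniformly to probabilities (Vapnik & Chervonenkis, 1971). Hence there is a finite list $\mathcal P$ of subspaces of which every dual frame serves a fraction at most $2q$.

Let $T=[\theta_1\cdots\theta_m]$, with right inverse $T^+$. For $u\in\mathbb R^m$, put $z(x,u)=T^+x+(I-T^+T)u$. As $u$ varies, $z(x,u)$ ranges over all solutions of $Tz=x$. The modes are
$$x^+=\rho\,\omega\,Y_P\sum_jz_j(x,u)\,v_j,\qquad(P,v)\in\mathcal P\times(\Theta')^m.$$
Choosing $u$ with $\sum_j|z_j|\le|x|/\omega$ gives $|x^+|\le\rho|x|$.

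Consider a bounded scheduler. Each state $s$ defines a dual frame $h^s$ by $z_j(x,K_sx)=(h^s_j)^\top x$. Fix $P_0\in\mathcal P$ not served by $h^{s_0}$. For a nonempty word $w$ whose last letter is $(P,v)$, the transition matrix satisfies $X_wY_{P_0}=Y_PG_w$ for an $r\times r$ matrix $G_w$. If $w$ leads to $s$, appending $(P',v')$ multiplies $G_w$ on the left by
$$\rho\,\omega\sum_jv_j'(h_j^s)^\top Y_P.$$
This factor does not depend on $P'$. Its determinant is affine in each $v_j'$, so some $v'\in(\Theta')^m$ gives it modulus at least $(\rho\omega^2)^r\Delta(h^s,P)$. The same holds for the first letter, with $s=s_0$ and $P=P_0$.

It follows that $H=\sup_w|\det G_w|$ is positive, and it is finite by boundedness. Choose $w$ with $|\det G_w|\ge\omega^rH$. Replacing the subspace in its last letter by any $P\in\mathcal P$ leaves $G_w$ unchanged and leads to some state $s(P)$. Appending one more letter gives
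$$(\rho\omega^3)^r\,\Delta(h^{s(P)},P)\,H\le H.$$
So $h^{s(P)}$ serves $P$. The states together serve all of $\mathcal P$, whence $2q|S|\ge1$. $\square$

### 4.3 The measure of the served subspaces

We use three known results.

- **Lewis's lemma** (Lewis, 1978). If finitely many vectors $y_j$ span $\mathbb R^r$, there is an invertible $G$ with $\sum_j(Gy_j)(Gy_j)^\top/|Gy_j|=I$, zero vectors being omitted.
- **The geometric Brascamp–Lieb inequality** (Ball, 1991; Barthe, 1998). If $a_j\in\mathbb R^n$ are unit vectors, $c_j>0$ and $\sum_jc_ja_ja_j^\top=I$, then every integrable $f\ge0$ on $\mathbb R^r$ satisfies $\int_{\mathbb R^{n\times r}}\prod_jf(Z^\top a_j)^{c_j}\,dZ\le(\int f)^n$.
- **The Blaschke–Petkantschin formula** (Schneider & Weil, 2008, Section 7.2). For a constant $c_{n,r}>0$ and all measurable $\varphi\ge0$,
$$\int_{\mathbb R^{n\times r}}\varphi(Z)\,dZ=c_{n,r}\int\!\!\int_{\mathbb R^{r\times r}}\varphi(Y_PG)\,|\det G|^{n-r}\,dG\,dP.$$

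Part (a) below adapts Ball's volume estimate for subspaces of $L^1$.

**Lemma 8.** *For any dual frame $h$, the measure $q_h$ of the $r$-dimensional subspaces served by $h$ satisfies the following bounds.*

*(a) $q_h\le\big(45L\sqrt{r/n}\big)^{nr}$.*

*(b) If $n\ge80$, $r=\lfloor n/2\rfloor$ and $L=1+\varepsilon$ with $0<\varepsilon\le\varepsilon_1$, then $q_h\le\varepsilon^{cn^2}$. Here $c>0$ and $\varepsilon_1\in(0,1/100]$ are absolute.*

**Proof.** Define the norm $\|Z\|_h=\sum_j|Z^\top h_j|$ on $\mathbb R^{n\times r}$. Let $P$ be served, and apply Lewis's lemma to $y_j=Y_P^\top h_j$. Taking traces gives $\sum_j|Gy_j|=r$. Taking $v_j=Gy_j/|Gy_j|$ in Definition 4 gives $|\det G|^{-1}\le L^r$. Hence $P$ is the range of a matrix $Z=LY_PG^\top$ with
$$\|Z\|_h=Lr,\qquad\det(Z^\top Z)\ge1.\tag{10}$$

*(a)* Let $\mathcal Z=\{Z:\|Z\|_h\le Lr\}$. If $Z$ satisfies (10), then $ZG'\in\mathcal Z$ whenever $\|G'\|\le1$. Apply the Blaschke–Petkantschin formula to the indicator of $\mathcal Z$. Since $\det(Z^\top Z)\ge1$, the inner integral at a served subspace is at least the inner integral for the operator-norm unit ball. By (9),
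$$q_h\le(4\sqrt n)^{nr}\operatorname{vol}\mathcal Z.$$

Now apply Lewis's lemma to the $h_j\in\mathbb R^n$, obtaining a matrix $G_0$. Put $c_j=|G_0h_j|$ and $a_j=G_0h_j/c_j$, so that $\sum_jc_ja_ja_j^\top=I$ and $\sum_jc_j=n$. Since $G_0^\top=\sum_jc_j\theta_ja_j^\top$, we have $\|G_0\|_*\le n$, and hence $|\det G_0|\le1$.

Substitute $Z=G_0^\top Z'$ and use the Brascamp–Lieb inequality. For $\alpha>0$,
$$\operatorname{vol}\mathcal Z\le e^{\alpha Lr}\int e^{-\alpha\|Z\|_h}\,dZ\le e^{\alpha Lr}\Big(\int_{\mathbb R^r}e^{-\alpha|w|}\,dw\Big)^n\le e^{\alpha Lr}\Big(\frac{\sqrt{2\pi er}}\alpha\Big)^{nr}.$$
Take $\alpha=n/L$, and note that $4e\sqrt{2\pi e}<45$.

*(b)* For $Z$ satisfying (10), let $\mu_Z$ give probability $|Z^\top h_j|/(Lr)$ to $\theta_j$. Since $Z=\sum_j\theta_j(Z^\top h_j)^\top$, every orthogonal projector $\Pi$ satisfies
$$\|\Pi Z\|_*\le Lr\;\mathbb E_{\mu_Z}|\Pi\theta|.\tag{11}$$
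Also $\|Z\|_*\ge r$ by (10). Projecting onto the range $P$ of $Z$ therefore gives $\mathbb E\operatorname{dist}(\theta,P)^2\le2(1-1/L)\le2\varepsilon$. With $t=\sqrt{20\varepsilon}$,
$$\mu_Z\{\operatorname{dist}(\theta,P)\le t\}\ge0.9.\tag{12}$$

The singular values $s_j$ of $Z$ satisfy $\sum_j(s_j-1-\log s_j)\le\varepsilon r$, by (10) and by (11) with $\Pi=I$. Put $\ell=\lfloor r/40\rfloor$. Since $s\le2+2(s-1-\log s)$ for $s>0$, the $\ell$ largest singular values sum to at most $2\ell+2\varepsilon r\le0.07r$.

For any subspace $F$ with $\dim F\le\ell$, projecting onto $F^\perp$ in (11) now gives $\mathbb E\operatorname{dist}(\theta,F)\ge0.93/L\ge0.9$. Hence
$$\mu_Z\{\operatorname{dist}(\theta,F)\ge1/2\}\ge0.8.\tag{13}$$

Among the matrices satisfying (10), take a maximal subset that is $Lr/10$-separated in $\|\cdot\|_h$. It has at most $21^{nr}$ elements. If $\|Z-Z'\|_h\le Lr/10$, then $\mu_Z$ and $\mu_{Z'}$ differ by at most $0.1$ on every event. By (12), every served subspace therefore lies in one of the sets
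$$\mathcal A_Z=\big\{P:\mu_Z\{\operatorname{dist}(\theta,P)\le t\}\ge0.8\big\},$$
with $Z$ in this subset.

Draw $\ell$ independent vectors from $\mu_Z$. Call the tuple *spread* if each vector is at distance at least $1/2$ from the span of its predecessors. For each $P\in\mathcal A_Z$, (13) shows that, with probability at least $0.6^\ell$, the tuple is spread and all its vectors are within $t$ of $P$.

Conversely, fix a spread tuple. Generate a uniform $P$ as the kernel of a standard Gaussian $(n-r)\times n$ matrix $G$. The kernel is independent of $\|G\|$, and $\|G\|\le4\sqrt n$ with probability at least $\frac12$. On that event, a vector $\theta$ within $t$ of $P$ satisfies $|G\theta|\le4t\sqrt n$.

Conditionally on the images of the preceding vectors, $G\theta$ is Gaussian with covariance at least $I/4$. It thus lies in this ball with probability at most $(8\sqrt{2e}\,t)^{n-r}\le(20t)^{n-r}$. So the subspaces within $t$ of the whole tuple have measure at most $2(20t)^{(n-r)\ell}$.

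Fubini's theorem gives
$$q_h\le21^{nr}\cdot2\cdot0.6^{-\ell}\big(20\sqrt{20\varepsilon}\big)^{(n-r)\ell}.$$
For $n\ge80$, the exponent $(n-r)\ell$ is at least an absolute multiple of $n^2$. This proves (b) for sufficiently small $\varepsilon_1$. $\square$

**Proof of the lower bound in Theorem 2.** The hypothesis implies $n>200^2$.

If $1-\rho^2\le\varepsilon_1$, take $\varepsilon=1-\rho^2$ and $L=1+\varepsilon$, which exceeds $1/\rho$. Lemmas 7 and 8(b) give a family with $N_{\rm sch}\ge\frac12(1-\rho^2)^{-cn^2}$.

For every $\rho$ in the stated range, we may also take $L=2/\rho$ and $r=\lfloor\rho^2n/200^2\rfloor\ge1$. Lemma 8(a) gives $q_h\le2^{-nr}$, so Lemma 7 gives a family with
$$N_{\rm sch}\ge2^{nr-1}\ge\max\{2,\,e^{c\rho^2n^2}\}.$$
When $1-\rho^2>\varepsilon_1$, the quantity $\rho^2$ is at least an absolute multiple of $\log\frac1{1-\rho^2}$, and this bound suffices. Otherwise take the better of the two families, and use $\max\{2,y/2\}\ge\sqrt y$. $\square$

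**Remark 2 (Comparison with polyhedral conditions).** Every $(1-\varepsilon)$-stabilizable system has a contractive polytope with at most $(1+4/\varepsilon)^n$ vertices. Indeed, let $\mathcal K=\operatorname{co}(\pm\mathcal C)$, with $\mathcal C$ from Lemma 6. An $\varepsilon/2$-net of $\mathcal K$ in its own norm can be chosen of that size, and its convex hull contains $(1-\varepsilon/2)\mathcal K$. At a fixed decay rate, the bilinear conditions thus need $e^{O(n)}$ vertices, while the LMIs need $e^{\Theta(n^2)}$ nodes in the worst case. The families of Lemma 7 have very many modes and inputs, so this comparison is in terms of the dimension, not the length of the system description. $\triangle$

## 5 Mode-Dependent Case

The mode-dependent conditions of Della Rossa et al. (2024, Section 4) replace $K_a$ in (2) by $K_{a,i}$, on a complete and deterministic graph. The exponent remains quadratic in the dimension.

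**Proposition 1.** *Let $n,\delta,c,\varepsilon_0$ be as in Theorem 1, and let $\varepsilon\in(0,\varepsilon_0)$. There is a $\sqrt{1-\varepsilon}$-stabilizable system on $\mathbb R^{3n}$, with $n$ inputs and at most $3n^2+1$ modes, for which every complete graph satisfying the mode-dependent conditions has at least $c\,\varepsilon^{-n(n-1)/2}$ nodes.*

**Proof.** Let $(A_i,B_i)$ be the modes of $\mathcal F_\varepsilon$. On states $(x,y,w)$, define
$$\text{mode }0:\ (x,y,w)\mapsto(0,x,u),\qquad\text{mode }i:\ (x,y,w)\mapsto(A_iy+B_iw,0,0).$$
Apply $u=\Phi(x)$. After one step, the state has the form $(x,0,0)$ or $(0,y,\Phi(y))$. It becomes zero unless mode $0$ alternates with the other modes, in which case (3) gives contraction by $1-\varepsilon$ every two steps.

As in Lemma 1, a graph satisfying the mode-dependent conditions yields a transition map $\tau$ and gains $K_{s,i}$ with bounded transition matrices. Restrict to signals $0,i_1,0,i_2,\dots$ and initial states $(x,0,0)$. The gains $x\mapsto K_{s,0}(x,0,0)$ and the transitions $(s,i)\mapsto\tau(\tau(s,0),i)$ form a bounded scheduler for $\mathcal F_\varepsilon$ on the same node set. Theorem 1 applies. $\square$

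## 6 Conclusions

Even when the graph is chosen optimally, attaching one linear gain to each node can require a number of nodes whose exponent is quadratic in the dimension. This happens for systems that have a quadratic control Lyapunov function and a stabilizing feedback with two gains. Richer Lyapunov functions do not help, because the obstruction is the memory needed to schedule linear gains.

Two questions remain open. For fixed $n\ge3$, the worst-case exponent of $1/\varepsilon$ in the robust case lies between $n(n-1)/2$ and $n(n+1)/2$, and we have not determined its exact value. Our first example uses $n$ inputs, and we do not know whether the same exponent occurs with a single input.

## References

Ahmadi, A. A., & Jungers, R. M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems, 21*. arXiv:1504.03761.

Ahmadi, A. A., Jungers, R. M., Parrilo, P. A., & Roozbehani, M. (2014). Joint spectral radius and path-complete graph Lyapunov functions. *SIAM Journal on Control and Optimization, 52*.

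Alves Lima, T., Della Rossa, M., & Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.

Alves Lima, T., Della Rossa, M., & Girard, A. (2026). Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709.

Ando, T., & Shih, M.-H. (1998). Simultaneous contractibility. *SIAM Journal on Matrix Analysis and Applications, 19*.

Angeli, D., Philippe, M., Athanasopoulos, N., & Jungers, R. M. (2016). Path-complete graphs and common Lyapunov functions. arXiv:1612.03983.

Ball, K. (1991). Volume ratios and a reverse isoperimetric inequality. *Journal of the London Mathematical Society, 44*.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae, 134*.

Blanchini, F., & Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Transactions on Automatic Control, 44*.

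Blanchini, F., Miani, S., & Savorgnan, C. (2007). Stability results for linear parameter varying and switching systems. *Automatica, 43*.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Della Rossa, M., Alves Lima, T., Jungers, M., & Jungers, R. M. (2024). Graph-based conditions for feedback stabilization of switched and LPV systems. *Automatica, 160*, 111427. arXiv:2306.11548.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning, 18*.

Lee, J.-W., & Khargonekar, P. P. (2009). Detectability and stabilizability of discrete-time switched linear systems. *IEEE Transactions on Automatic Control, 54*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica, 63*.

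Lubotzky, A., Phillips, R., & Sarnak, P. (1986). Hecke operators and distributing points on the sphere I. *Communications on Pure and Applied Mathematics, 39*.

Ninite, L., Banse, A., Berger, G. O., & Jungers, R. M. (2026). Robust optimal control of arbitrarily switched systems: A path-complete framework. arXiv:2607.15055.

Ninite, L., & Jungers, R. M. (2026). Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637.

Petersen, I. R. (1985). Quadratic stabilizability of uncertain linear systems: Existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control. *IEEE Transactions on Automatic Control, 30*.

Schneider, R., & Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*.
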